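# The Exact Price of Variance Reduction in Stochastic AUC Optimization

Claude

*Autonomous unpublished manuscript*

Online algorithms for maximizing the area under the ROC curve (AUC) keep a few vectors and have error of order $1/T$ after $T$ draws. Variance-reduced algorithms such as SPDAM converge linearly on a training set of size $n$, but keep a record for every example. We determine the exact trade-off between error and the amount recorded. Consider any algorithm that draws random mini-batches of size $m$, has $S$ bits of working memory, and may append $W$ further bits to a table. Let $\gamma=\max\{m/n,\,TS/n^2\}$ tend to zero, with $T\gg n\log(1/\gamma)$. For every bounded data distribution, the smallest attainable optimization error is asymptotically $V(\alpha)/T$, where $\alpha=W/(n\log_2(1/\gamma))$ and $V$ is the convex envelope of a trimmed variance. The lower bound holds for arbitrary algorithms. A simple algorithm attains it without knowing the distribution. For continuous features, leaving the $1/T$ rate therefore costs $(1+o(1))\log_2(1/\gamma)$ bits per example. The same formula gives the optimal error of distributed mini-batch training under a communication budget.

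**Keywords: AUC maximization, variance reduction, memory, communication complexity, imbalanced data**

## 1. INTRODUCTION

AUC is a standard measure of performance on imbalanced data. With the square loss, maximizing it can be written as a stochastic saddle point problem [1]. This gives online algorithms with small memory and a sublinear rate. Natole, Ying and Lyu [2] observed that much more is possible when the examples are drawn uniformly from a finite training set: their mini-batch primal-dual algorithm, SPDAM, converges linearly. They also point out that it is no longer an online method, because it needs the class statistics in advance. In addition, it stores one dual variable per example.

This raises the question of what produces the faster rate. Is it enough that the distribution is uniform on a finite set, or must the algorithm keep track of individual examples? If it must, how much does each recorded bit help, and which examples should be recorded?

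In this work we answer these questions with sharp constants. Let $\psi$ be the influence function of the AUC solution, normalized as in section 3. An algorithm that records $\alpha n\log_2(1/\gamma)$ bits can reach error $V(\alpha)/T$, and no less, where

$$V(\alpha)=\sup_{\theta\ge0}\{F(\theta)-\theta\alpha\},\qquad F(\theta)=\min_{c}\mathbb E\min\{\|\psi(z)-c\|^2,\theta\}.\tag{1}$$

The formula has a simple meaning. Taking one example out of the sampling noise costs $\log_2(1/\gamma)$ bits. The best use of the budget is to take out the most outlying examples and to average the others. Sketches, quantized dual variables and all other devices give no first-order improvement on this.

Section 2 reviews earlier results. Section 3 defines the model and reduces AUC optimization to the estimation of a mean. Section 4 gives the algorithm and the main theorem. Section 5 proves the lower bound, and section 6 concludes.

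## 2. RELATED WORK

The saddle point formulation [1] led to online methods with rate $1/T$ up to logarithms [3], and to SPDAM [2], which adapts the method of Zhang and Xiao [4]. See [5] for a survey. Standard linearly convergent methods for finite sums either keep a table, like SAGA [6], or make exact passes over the data, like SVRG [7]. Arjevani [8] showed that $\Omega(n^2)$ draws are needed for high accuracy when indices are hidden, and this is essentially tight [9]. In our model the indices are visible and bits are the scarce resource.

The closest work concerns the random-query model of Raz and Zhan [10], in which a program with $S$ bits of memory receives random coordinates of its input. They proved a quadratic time-space trade-off for zero-error computation. Dinur [11] proved $TS=\tilde\Omega(n^2)$ for bounded-error computation of parity and majority, through a communication problem. Majority corresponds to finding a mean of $n$ bits to accuracy $1/n$. Our lower bound applies at the much coarser accuracy $1/\sqrt T$, holds for every bounded distribution, and determines the whole trade-off curve with its constant. The memory bounds in [12] and the communication bounds in [13] address a different obstacle, which comes from the dimension. Ours is present already in dimension one.

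We use several known ideas. Enumerating large units completely while sampling the rest is classical in surveys [14]. The factorization of transcript probabilities is basic to information complexity [15]. Braverman and Oshman [16] found a logarithmic cost per coordinate for set disjointness in the broadcast model, with a matching protocol that writes indices in batches. Lemma 5.1 is a version of the pinning lemma [17, 18]. The final step follows the pattern of the van Trees inequality [19]. The new ingredient is a substitute for the score function, together with a sharp bound on its second moment (Lemmas 5.2 and 5.3).

## 3. PROBLEM STATEMENT

Let $z_i=(x_i,y_i)$, $i\in[n]$, be i.i.d. from a distribution $\rho$ on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{-1,1\}$, with $p=\Pr(y=1)\in(0,1)$. The dimension $d$, the distribution $\rho$ and a parameter $\lambda>0$ are fixed, and $n\to\infty$.

### 3.1. AUC Optimization

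With $n_\pm$ the class sizes, the objective of [2] is

$$f_n(\mathbf w)=\frac1{n_+n_-}\sum_{y_i=1}\sum_{y_j=-1}\big(1-\mathbf w^\top(x_i-x_j)\big)^2+\frac\lambda2\|\mathbf w\|^2 .$$

Write $\mathbf w_n$ for its minimizer and $\operatorname{gap}(\mathbf w)=f_n(\mathbf w)-f_n(\mathbf w_n)$. We set the gap to zero if a class is empty. Let $\mathbf w^*$ and $H$ be the minimizer and the Hessian of the population objective.

### 3.2. Algorithms With a Bit Budget

An algorithm receives $T/m$ independent mini-batches. As in SPDAM, each is a uniform $m$-subset of $[n]$, and the algorithm sees the pairs $(i,z_i)$ in it. Between batches it retains a rewritable *working memory* of $S$ bits and an append-only *table* of at most $W$ bits.

Each update may be any measurable function of the time, a random seed, the batch, the memory and the table. The output $\hat{\mathbf w}$ is a function of the seed, the final memory and the table. A method with additional rewritable storage fits this model by logging its writes in the table. Class statistics are not supplied in advance.

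Put

$$\tau=\frac Tn,\qquad\gamma=\max\Big\{\frac mn,\frac{TS}{n^2}\Big\},\qquad L=\ln\frac1\gamma,\qquad\alpha_n=\frac W{n\log_2(1/\gamma)} .$$

With $c_0$ a large absolute constant, we assume

$$\gamma\to0,\qquad L=o(\tau),\qquad S\ge c_0d^2\log_2n,\qquad\alpha_n\to\alpha\in[0,\infty).\tag{2}$$

The second condition holds whenever $T\gg n\log n$. Note that (2) implies $T=o(n^2)$. As usual in efficiency theory, we measure the error by

$$\mathcal R_n(Q)=\mathbb E\min\{T\operatorname{gap}(\hat{\mathbf w}),Q\}$$

and let $Q\to\infty$ last. The truncation ensures that a lower bound is not caused by rare failures.

### 3.3. Equivalent Representation as a Mean Estimation Problem

Let $\phi(z)$ be the vector listing $\mathbb I_{y=1}$, $x\mathbb I_{y=\pm1}$ and $xx^\top\mathbb I_{y=\pm1}$. A bar denotes an average over the training set. We have

$$f_n(\mathbf w)=1-2\mathbf w^\top\delta_n+\tfrac12\mathbf w^\top H_n\mathbf w,$$

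where $\delta_n$ is the difference of the class means. Both $\delta_n$ and $H_n\succeq\lambda I$ are rational functions of $\bar\phi$. Hence $\mathbf w_n=2H_n^{-1}\delta_n=\Phi(\bar\phi)$ for a known map $\Phi$ that is smooth near $\mathbb E\phi$. Define

$$\Gamma=-(H/2)^{1/2}D\Phi(\mathbb E\phi),\qquad\psi(z)=\Gamma(\phi(z)-\mathbb E\phi).$$

This is the bounded, centered function that appears in (1).

**Proposition 3.1.** *If $T=o(n^2)$, then for any random vectors $\hat{\mathbf w}$,*

$$\sqrt{T\operatorname{gap}(\hat{\mathbf w})}=(1+o_P(1))\sqrt T\,\big\|\bar\psi-(H/2)^{1/2}(\mathbf w^*-\hat{\mathbf w})\big\|+o_P(1).$$

*Proof:* The gap equals $\|(H_n/2)^{1/2}(\hat{\mathbf w}-\mathbf w_n)\|^2$, and $H_n\to H$ in probability. Taylor's formula gives $(H/2)^{1/2}(\mathbf w^*-\mathbf w_n)=\bar\psi+O_P(1/n)$. ∎

A *design* is a finite list $(\mathcal T_j,c_j)_{j\le r}$, where $\mathcal T_j$ is a Borel set of examples and $c_j$ is a vector of the same dimension as $\phi$. Its *rate* and *distortion* are, respectively,

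$$\frac1r\sum_j\rho(\mathcal T_j)\qquad\text{and}\qquad\frac1r\sum_j\mathbb E\big[\mathbb I_{z\notin\mathcal T_j}\|\Gamma(\phi(z)-c_j)\|^2\big].$$

**Proposition 3.2.** *For $\alpha>0$, $V(\alpha)$ is the infimum of the distortions of designs with rate below $\alpha$. Moreover $V(0)=\mathbb E\|\psi\|^2$, and $V(\alpha)=0$ if and only if $\alpha\ge1-\max_c\Pr(\psi=c)$.*

*Proof:* Call the infimum $\bar V(\alpha)$. It is finite and nonincreasing, and it is convex because lists can be concatenated. The minimum over designs of "distortion $+\,\theta\,$rate" is $F(\theta)$: take a best center and $\mathcal T=\{\|\Gamma(\phi-c)\|^2>\theta\}$. Thus $\bar V\ge V$. If $-\theta$ is a subgradient of $\bar V$ at $\alpha$, that minimum is at least $\bar V(\alpha)+\theta\alpha$. Thus $V\ge\bar V$.

Since $\psi$ is bounded, $V(0)=\sup F=\mathbb E\|\psi\|^2$. Finally, $F(\theta)/\theta$ increases as $\theta\downarrow0$ and is at most $1-\max_c\Pr(\psi=c)$. Fatou's lemma along a convergent sequence of best centers shows that this bound is its limit. ∎

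## 4. OPTIMAL ALGORITHM FOR AUC MAXIMIZATION

The algorithm *marks* outlying examples, counts each of them exactly once, and estimates the remaining sum by sampling. It selects its design from the data.

Fix an enumeration of the designs whose centers are rational and whose sets are finite unions of rational boxes. These approximate every design in rate and distortion. Allowing repetitions, we may assume that the $j$-th design has at most $j$ pairs and centers of norm at most $j$, and that the first is $(\emptyset,0)$. We extend each design periodically, so that every $i\in[n]$ has a pair $(\mathcal T_i,c_i)$.

Marked indices are stored in *records*. To encode a subset of an interval of indices, cut the interval into buckets of length $\Delta=\lceil L^2/\gamma\rceil$. For each bucket, write a 1 followed by the offset for each element in it, and then write a 0. One more bit says whether this is the last record for the interval.

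**TABLE 1 |** Trimmed Moment Algorithm for AUC Maximization (TMAM).

| Step | Action |
|---|---|
| 1. Select | For each of the first $\lceil\ln L\rceil$ designs in turn, use $\lceil n/m\rceil$ batches to form plug-in estimates of its rate and distortion. Call it admissible if its estimated rate is at most $\alpha_n-L^{-1/2}$ or all its sets are empty. Keep an admissible design of least estimated distortion. If all its sets are empty, skip step 2. |
| 2. Mark | Split $[n]$ into $\lfloor\tau/L\rfloor$ nearly equal intervals. Give each in turn $\lceil n\sqrt L/m\rceil$ batches. When an unmarked $i$ in the current interval is drawn and $z_i\in\mathcal T_i$, mark it, put it in a buffer, and add $\phi(z_i)-c_i$ to a sum $\Sigma_1$. After a batch, move the buffer to the table if its record exceeds $S/2$ bits or the interval is finished. |
| 3. Average | Over the remaining $T'$ draws, add $\phi(z_i)-c_i$ to a sum $\Sigma_2$ each time an unmarked $i$ is drawn. |
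| 4. Output | Return $\Phi(\hat\phi)$, where $\hat\phi=\bar c+\Sigma_1/n+\Sigma_2/T'$. Return $0$ if this is undefined or the table has overflowed. |

**Theorem 4.1.** *Assume (2).*

*(a) Every algorithm, even one that knows $\rho$, satisfies $\lim_{Q\to\infty}\liminf_n\mathcal R_n(Q)\ge V(\alpha)$.*

*(b) TMAM satisfies $\limsup_n\mathcal R_n(Q)\le V(\alpha)$ for every $Q$.*

We note four consequences before turning to the proof.

*The cost of leaving the rate $1/T$.* Let $G(x,x')=-2(1-\mathbf w^{*\top}(x-x'))(x-x')+\lambda\mathbf w^*$. Differentiating the optimality condition gives

$$\psi(x,1)=\frac{(2H)^{-1/2}\,\mathbb E_-G(x,x')}{p},\qquad\psi(x',-1)=\frac{(2H)^{-1/2}\,\mathbb E_+G(x,x')}{1-p},\tag{3}$$

where $\mathbb E_\pm$ averages over the example from the other class. These are nonconstant polynomials, so $\psi$ has no atoms when the classes have densities. In that case a gap of $o_P(1/T)$ is attainable if and only if $\alpha\ge1$. In particular, a linear rate $e^{-cT/n}$ with $T\gg n\log n$ requires $(1-o(1))n\log_2(1/\gamma)$ bits.

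*No table.* If $W=0$, plain averaging is optimal, including its constant $V(0)$. Here $\tau\to\infty$ can replace $L=o(\tau)$ in the lower bound, because increasing $S$ to at least $n/\tau^2$ makes $L\le\ln\tau$.

*Distributed training.* Suppose $K=T/m$ machines each hold one batch and speak in turn, broadcasting $W$ bits in total. Assume $m=o(n)$, $K\log n=o(n)$ and $\ln(n/m)=o(\tau)$. Passing on a memory of $O(\log n)$ bits and delimiting the messages costs only $o(n)$ bits. The optimal error is therefore $V(\alpha)/T$ with $\alpha=\lim W/(n\log_2(n/m))$. Larger batches make variance reduction cheaper, but only logarithmically.

*Imbalance.* By (3), $V(0)=\sigma_+^2/p+\sigma_-^2/(1-p)$, where $\sigma_\pm$ do not depend on $p$. Marking the positive class gives $V(p)\le\sigma_-^2/(1-p)$. So a fraction $p$ of the full budget removes the entire $1/p$ penalty.

*Proof of Theorem 4.1(b):* Steps 1 and 2 use $O(n\ln L+T/\sqrt L)=o(T)$ draws. We round every summand to a multiple of $n^{-2}$, which changes $\hat\phi$ by $o(T^{-1/2})$. The sums and counters then take $O(d^2\log n)$ bits and fit in memory together with the buffer.

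Let $k=\lceil\ln L\rceil$. Rates and distortions are smooth functions of $O(d^4)$ means in general. However, estimating $\Gamma$ first and then each distortion directly needs only $O(d^2)$ numbers, and we implement step 1 in this way, with $\lceil n/m\rceil$ extra batches for $\Gamma$. By Chebyshev's inequality and a union bound, all estimates in step 1 have error $O_P(k^3/\sqrt n)=o_P(L^{-1/2})$. The same bound holds for the training-set averages that correspond to the rates and distortions of these $k$ designs. By Proposition 3.2, the selected design has distortion at most $V(\alpha)+o_P(1)$. If step 2 is run, it marks at most $n(\alpha_n-L^{-1/2}/2)$ indices with probability tending to one.

A record uses at most $\log_2\Delta+2$ bits per index. Intervals have length at most $2nL/\tau$, so each record has an overhead of at most $2+2n\gamma/(\tau L)$ bits. There are two cases.

- If $\gamma=m/n$, then $m\ge\tau S$. There are at most $T/m\le n$ records, and their total overhead is $O(n)$.
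- If $\gamma=\tau S/n$, each overhead is $O(S/L)$, since $L\le\ln n\le S$. All but $\tau/L$ records are longer than $S/2$. The total overhead is an $O(1/L)$ fraction of the table, plus $O(n)$ bits.

In both cases the table has length at most $(\#\text{marked}+O(n\ln L/L))\log_2(1/\gamma)$. Hence the probability of overflow tends to zero.

An index with $z_i\in\mathcal T_i$ stays unmarked with probability at most $e^{-\sqrt L}$, and $k^2e^{-\sqrt L}\to0$. Given the data and steps 1 and 2, the unrounded $\hat\phi$ is unbiased for $\bar\phi$. Sampling without replacement inside a batch does not increase the variance. The conditional mean of $T\|\Gamma(\hat\phi-\bar\phi)\|^2$ is therefore at most

$$\frac T{T'}\cdot\frac1n\sum_{i\text{ unmarked}}\|\Gamma(\phi(z_i)-c_i)\|^2\le V(\alpha)+o_P(1).$$

Also $\|\hat\phi-\mathbb E\phi\|^2=O_P(1/n+k^2/T)=O_P(1/n)$. Taylor's formula and Proposition 3.1 now give $T\operatorname{gap}(\hat{\mathbf w})=T\|\Gamma(\hat\phi-\bar\phi)\|^2+o_P(1)$, and (b) follows. ∎

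## 5. LOWER BOUND FOR ALL ALGORITHMS

### 5.1. Reduction to a Protocol

A *protocol* has $K$ rounds. Let $\xi_{ik}$ be independent Bernoulli$(\gamma)$ variables, independent of the data. Example $i$ is *present* in round $k$ if $\xi_{ik}=1$. The message $M_k$ is a function of an independent seed, the earlier messages, and the pairs $(i,z_i)$ present in round $k$. The transcript is $\Pi=(M_1,\dots,M_K)$.

**Theorem 5.1.** *Let $\psi$ be any bounded measurable map into $\mathbb R^d$, and define $V$ by (1). Put $\tau=K\gamma$, $L=\ln(1/\gamma)$ and $\nu=\sqrt{n/\tau}$. Suppose that $\gamma\to0$, $L=o(\tau)$ and $\tau=o(n)$. Suppose also that for each seed there are at most $e^\ell$ possible transcripts, where $\ell\le(\alpha+o(1))nL$. Let $\hat\Psi$ be any function of the seed and $\Pi$, and put $\mathcal E=(\sum_i\psi(z_i)-\hat\Psi)/\nu$. Then*

$$\lim_{Q\to\infty}\liminf_n\mathbb E\min\{\|\mathcal E\|^2,Q\}\ge V(\alpha).$$

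*Proof of Theorem 4.1(a) from Theorem 5.1:* Group the batches into $K=\lceil T/(rm)\rceil$ rounds of $r=\lceil\gamma n/m\rceil$ batches, ignoring any surplus in the last round. Use the presence probability $\gamma'=(1+\tau^{-1/3})rm/n$. Then $K\gamma'\sim\tau$, $\ln(1/\gamma')\sim L$ and $K\le n/S+1$. Since $rm\ge\tau S$, Chernoff's bound shows that every round has at least $rm$ present examples, except with probability at most $Ke^{-\tau^{1/3}S/4}=o(1)$.

In a round with enough present examples, draw $r$ batches of indices, map their union into the present set by a uniformly random injection, and run the algorithm on the images. By symmetry, the images are distributed as $r$ independent batches. In any other round do nothing.

Let $M_k$ consist of the memory after round $k$ and the bits appended during it. There are at most $2^{KS+W+1}(W+1)^K$ transcripts, so we can take $\ell=W\ln2+O(n)=(\alpha+o(1))nL$. Apply Theorem 5.1 with $\hat\Psi=n(H/2)^{1/2}(\mathbf w^*-\hat{\mathbf w})$, and then Proposition 3.1. ∎

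To prove Theorem 5.1, we construct a random vector $U$ that is orthogonal to all functions of $\Pi$. Its inner product with $\sum_i\psi(z_i)$ will have mean $D\gtrsim nV(\alpha)$, while $\mathbb E\|U\|^2\lesssim\tau D$. The Cauchy-Schwarz inequality then gives the result.

### 5.2. Conditioning

Fix $\varepsilon\in(0,1/4)$, $A\ge1$ and an integer $N\ge 1$, and let $B=\sup\|\psi\|$. Constants $C$ depend only on $A$, $N$ and $B$, and $n$ is large. Generate the data as $z_i=z_{i,X_i}$, where the candidates $z_{i,a}$, $a\in[N]$, are i.i.d. from $\rho$ and the $X_i$ are independent and uniform on $[N]$.

Let $\Omega\subset[n]$ be an independent uniform subset of size $t$. Let $\mathcal S$ consist of the seed, all candidates, $\Omega$, and all $X_i$ and $\xi_{ik}$ with $i\in\Omega$. For $i,j\notin\Omega$ define two random variables, in nats:

- $J_{ik}$ is the mutual information of $\xi_{ik}$ and $M_k$ under the conditional law given $(\mathcal S,X,M_{<k})$.
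- $I_{ijk}$ is the mutual information of $\xi_{ik}$ and $\xi_{jk}$ under the conditional law given $(\mathcal S,X,M_{\le k})$.

**Lemma 5.1.** *For some $t\le\varepsilon n$,*

$$\mathbb E\sum_{i\notin\Omega}\sum_kJ_{ik}\le\ell,\qquad\mathbb E\sum_{\substack{i,j\notin\Omega\\ i\ne j}}\sum_kI_{ijk}\le\frac{2\ell}\varepsilon .$$

*Proof:* Order $[n]$ at random as $i_1,\dots,i_n$. Let $\mathcal F_k$ consist of this order, the seed, the candidates, $X$ and $M_{<k}$. Put

$$a_t=\sum_kI(\xi_{i_{t+1}k};M_k\mid\mathcal F_k,\xi_{i_1k},\dots,\xi_{i_tk}).$$

The chain rule gives $\sum_ta_t\le\ell$. Given $\mathcal F_k$, the indicators of round $k$ are independent. By the chain rule and the symmetry of the order,

$$a_{t+1}-a_t=\sum_kI(\xi_{i_{t+1}k};\xi_{i_{t+2}k}\mid\mathcal F_k,M_k,\xi_{i_1k},\dots,\xi_{i_tk})\ge0 .$$

Hence $(n-t)a_t\le\ell$ for every $t$. With $t_0=\lceil\varepsilon n\rceil$, some $t<t_0$ has $a_{t+1}-a_t\le\ell/(t_0(n-t_0))$.

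Take $\Omega=\{i_1,\dots,i_t\}$. Given $\mathcal F_k$, the indicators of other rounds are independent of $(\xi_{\cdot k},M_k)$, so conditioning on them changes nothing. The two sums in the lemma therefore have means $(n-t)a_t$ and $(n-t)(n-t-1)(a_{t+1}-a_t)$. ∎

### 5.3. A Substitute for the Score

For a finite real sequence $u$, define

$$\Lambda_k=\prod_{l\le k}e^{u_l},\qquad\Lambda'_k=\prod_{l\le k}\frac{1+e^{u_l}}2,\qquad\beta(u)=\max_{k\ge0}\max\{-\ln\Lambda_k,\ \ln\Lambda'_k\},$$

$$\omega(u)=\Big(\min_{k\ge0}\Lambda_k\Big)\min\{1,(A+1-\beta(u))_+\}\in[0,1].$$

In the $\ell_1$ norm, $\beta$ is 1-Lipschitz and $\omega$ is 2-Lipschitz. Call $u$ *tame* if $\beta(u)\le A+4$. Since $\Lambda'_k=\sqrt{\Lambda_k}\prod_{l\le k}\cosh(u_l/2)$, a tame sequence has $|\ln\Lambda_k|\le C$ and $\sum_ku_k^2\le C$. Put $\mu=1+\gamma\tau$ and $s_k=1-(1-\gamma)e^{-u_k}$. A tame sequence of length at most $K$ then satisfies

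$$\sum_k(e^{u_k}-1)\le C,\qquad1-s_k\ge1/C,\qquad\sum_ks_k^2\le C\mu .\tag{4}$$

Fix $i\notin\Omega$ and condition on $\mathcal S$ and $X_{-i}$. For a transcript $\pi$, let $q_k^a$ be the probability that round $k$ produces $\pi_k$ from the prefix $\pi_{<k}$ when $X_i=a$. Let $q_k^0$ be this probability when $i$ is forced to be absent. It does not depend on $X_i$. We have

$$q_k^a=(1-\gamma)q_k^0+\gamma\tilde q_k^a,$$

where $\tilde q_k^a$ corresponds to forcing $i$ to be present. For $a\in\{0\}\cup[N]$, put $P_k^a=\prod_{l\le k}q_l^a$ and $P^a=P_K^a$. Each $P^a$ is a probability distribution on transcripts, and $P^0(\pi)>0$ implies $P^a(\pi)>0$.

Write $\psi_a=\psi(z_{i,a})$. When $P^0(\pi)>0$, set

$$u^a=\Big(\ln\frac{q_k^a}{q_k^0}\Big)_{k\le K},\quad\omega_a=\omega(u^a),\quad c=\frac{\sum_a\omega_a\psi_a}{\sum_a\omega_a},\quad g_i(a)=\omega_a(\psi_a-c),$$

with $c=0$ if all $\omega_a$ vanish. When $P^0(\pi)=0$, set $g_i=0$. In all cases $\sum_ag_i(a)=0$. The map $(\omega_a)\mapsto g_i$ is $C$-Lipschitz, because it is continuous and has bounded partial derivatives away from the origin. Define

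$$U_i=\frac{P^0(\Pi)}{P^{X_i}(\Pi)}\,g_i(X_i),\qquad U=\sum_{i}U_i,\qquad D=\sum_{i}\mathbb E\langle U_i,\psi(z_i)\rangle,$$

with $U_i=0$ for $i\in\Omega$. Finally, let $F_N(\theta)=\mathbb E\min_c\frac1N\sum_a\min\{\|\psi(z_{1,a})-c\|^2,\theta\}$.

**Lemma 5.2.** *We have $\|U_i\|\le2B$, $\mathbb E[U_i\mid\mathcal S,X_{-i},\Pi]=0$ and $\sum_i\mathbb E\|U_i\|^2\le D$. For every $\theta\ge0$,*

$$D/n\ge(1-\varepsilon)F_N(\theta)-\theta(\alpha+2e^{-A})-o(1).$$

*Proof:* Let $\mathbb E^a$ denote expectation under $P^a$. The bound on $U_i$ follows from $\omega_a\le P^a/P^0$. The posterior probability of $X_i=a$ is proportional to $P^a(\Pi)$, so $\sum_ag_i(a)=0$ gives the conditional mean zero. Given $\mathcal S$ and $X_{-i}$, the mean of $\langle U_i,\psi(z_i)\rangle$ is

$$\frac1N\sum_a\mathbb E^0\big[\omega_a\|\psi_a-c\|^2\big].$$

This is at least the conditional mean of $\|U_i\|^2$, again because $\omega_aP^0/P^a\le1$.

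We claim that, with $\iota=\mathbb E^a\sum_kJ_{ik}$,

$$\mathbb E^0(1-\omega_a)\le2e^{-A}+\frac\iota{L-2\ln L-2}+\frac{6e^A\sqrt\iota}L .\tag{5}$$

Grant this for the moment. We have $\omega_a\|\psi_a-c\|^2+\theta(1-\omega_a)\ge\min\{\|\psi_a-c\|^2,\theta\}$. Average over $a$, sum over $i\notin\Omega$, and take expectations. By Lemma 5.1 and Jensen's inequality, the last two terms of (5) contribute at most $(\alpha+o(1))n$ and $o(n)$, respectively. This gives the stated bound on $D$.

To prove (5), let

$$Y=\frac1{\gamma L^2},\qquad y_k=\min\{\tilde q_k^a/q_k^0,Y\},\qquad d_k=1-\mathbb E^0[y_k\mid\pi_{<k}]=\sum_{\pi_k}(\tilde q_k^a-Yq_k^0)_+ .$$

Recall that $J_{ik}=\gamma\,\mathrm{KL}(\tilde q_k^a\|q_k^a)+(1-\gamma)\mathrm{KL}(q_k^0\|q_k^a)$. Write the first divergence as a sum of the nonnegative terms $\tilde q\ln(\tilde q/q)-\tilde q+q$. Wherever $\tilde q_k^a>Yq_k^0$, we have $\tilde q_k^a/q_k^a\ge Y/2$. Therefore

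$$\gamma d_k\le J_{ik}/(\ln Y-2).\tag{6}$$

Next, $\sum(\sqrt q-\sqrt{q'})^2\le\mathrm{KL}(q\|q')$ for any two distributions. With the triangle inequality, this gives

$$\mathbb E^0[(y_k-1)^2\mid\pi_{<k}]\le4Y\sum_{\pi_k}\Big(\sqrt{\tilde q_k^a}-\sqrt{q_k^0}\Big)^2\le8YJ_{ik}/\gamma .\tag{7}$$

For the sequence $u^a$ we have $\Lambda_k=P_k^a/P_k^0$, so $\mathbb E^0\sum_k\Lambda_{k-1}J_{ik}\le\iota$. By (7), the $P^0$-martingale

$$Z_k=\sum_{l\le k}\gamma\Lambda_{l-1}\mathbb I_{\Lambda_{l-1}\le e^{2A}}\,(y_l-1+d_l)$$

satisfies $\mathbb E^0Z_K^2\le8e^{2A}\iota/L^2$.

The process $\Lambda'_k$ is a nonnegative $P^0$-supermartingale starting at 1. Thus $\max_k\Lambda'_k\le e^A$ with probability at least $1-e^{-A}$. On this event $\Lambda_k\le e^{2A}$ for all $k$, and $\omega_a\ge\min_k\Lambda_k-e^{-A}$. Since $\Lambda_k-\Lambda_{k-1}\ge\gamma\Lambda_{k-1}(y_k-1)$, on the same event

$$1-\omega_a\le e^{-A}+\max_k|Z_k|+\sum_k\gamma\Lambda_{k-1}d_k .$$

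Doob's inequality and (6) give (5). ∎

### 5.4. The Second Moment

**Lemma 5.3.** $\mathbb E\|U\|^2\le\tau D+o(n\tau)$.

*Proof:* Under the conditional law given $(\mathcal S,X,M_{\le k})$, let $s_{ik}$ be the mean of $\xi_{ik}$. Bayes' rule gives $1-s_{ik}=(1-\gamma)q_k^0/q_k^{X_i}$, which agrees with the notation in (4). For indices with $U_i,U_j\ne0$, use the same law to define

$$R_{ijk}=\frac{\operatorname{Cov}(\xi_{ik},\xi_{jk})}{(1-s_{ik})(1-s_{jk})}.$$

For each $k$ this matrix is positive semidefinite. Hence

$$\|U\|^2\le\sum_{i,j}\langle U_i,U_j\rangle\Big(1+\sum_kR_{ijk}\Big).\tag{8}$$

On the diagonal, $R_{iik}=e^{u_k}/(1-\gamma)-1$ with $u=u^{X_i}$ tame. By (4), $\sum_kR_{iik}\le(\tau+C)/(1-\gamma)$. By Lemma 5.2 and $D\le2B^2n$, the diagonal terms have total mean at most $\tau D+o(n\tau)$.

For $i\ne j$ outside $\Omega$, we will show that, conditionally on $\mathcal S$ and the coordinates of $X$ other than $i$ and $j$,

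$$\mathbb E\Big[\langle U_i,U_j\rangle\Big(1+\sum_kR_{ijk}\Big)\Big]\le C\mu\,\mathbb E\sum_kI_{ijk}.\tag{9}$$

By Lemma 5.1, the off-diagonal terms then contribute at most $O((1+\gamma\tau)nL/\varepsilon)$. This is $o(n\tau)$, because $L=o(\tau)$ and $\gamma L\to0$.

*Notation for (9).* Define $q_k^{ab}$, $P_k^{ab}$ and $P^{ab}$ as before, for $X_i=a$ and $X_j=b$, with the value 0 meaning forced absence. Put

$$u_k^{a|b}=\ln(q_k^{ab}/q_k^{0b}),\qquad v_k^{b|a}=\ln(q_k^{ab}/q_k^{a0}).$$

Let $g_i(a|b)$ and $g_j(b|a)$ be built from these sequences as in section 5.3. The index after the bar may be 0. For given $a,b\in[N]$, abbreviate $R_k=R_{ijk}$ and $I_k=I_{ijk}$. The posterior probability that both examples are absent is $t_k=(1-\gamma)^2q_k^{00}/q_k^{ab}$, and

$$1+R_k=\frac{t_k}{(1-s_{ik})(1-s_{jk})}=\frac{q_k^{00}q_k^{ab}}{q_k^{0b}q_k^{a0}} .\tag{10}$$

We use (10) to define $R_k$ whenever its denominator is positive.

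Compare the joint law of $(\xi_{ik},\xi_{jk})$ with the product of its marginals. In each of the four cells, the square roots of the two probabilities differ by at most $\sqrt{I_k}$. The cell $(1,1)$ gives $|\operatorname{Cov}(\xi_{ik},\xi_{jk})|\le I_k+2\sqrt{I_ks_{ik}s_{jk}}$.

Suppose that the prefixes of length $\sigma$ of $u^{a|b}$ and $v^{b|a}$ are tame, and let $\varrho=\sum_{k\le\sigma}|R_k|$. By (4) and Cauchy-Schwarz, $\varrho\le C(\eta+\sqrt\eta)$ with $\eta=\mu\sum_{k\le\sigma}I_k$. Hence

$$\min\{\varrho,\varrho^2\}\le C\mu\sum_{k\le\sigma}I_k .\tag{11}$$

*Step 1: bounding the interaction.* Suppose $P^{00}(\pi)>0$, and let $\delta_k=\ln(1+R_k)$. By (10),

$$\delta=u^{a|b}-u^{a|0}=v^{b|a}-v^{b|0}.$$

Put $\zeta_{ab}=\min\{1,\|\delta\|_1\}$ if

$$\min\{\beta(u^{a|b}),\beta(u^{a|0})\}\le A+2\quad\text{and}\quad\min\{\beta(v^{b|a}),\beta(v^{b|0})\}\le A+2 .$$

Put $\zeta_{ab}=0$ otherwise, and also when $P^{00}(\pi)=0$. We claim that

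$$\mathbb E^{00}\zeta_{ab}^2\le C\mu\,\mathbb E^{ab}\sum_kI_k .\tag{12}$$

Assume $\zeta_{ab}>0$. Let $\sigma$ be the first $k$ with $\sum_{l\le k}|\delta_l|\ge1$, or $\sigma=K$ if there is none. The prefixes of length $\sigma-1$ of all four sequences are tame. So for $k\le\sigma$,

$$\frac{P_k^{ab}}{P_k^{00}}=\frac{(1-\gamma)^2}{t_k}\exp\sum_{l<k}\big(u_l^{a|b}+v_l^{b|0}\big)\ge\frac1{Ct_k}\ge\frac1C .$$

If $|\delta_\sigma|\ge1$, the cell $(0,0)$ gives $I_\sigma\ge t_\sigma(1-e^{-\delta_\sigma/2})^2\ge t_\sigma/7$. Otherwise the prefixes of length $\sigma$ are tame and $|\delta_k|\le2|R_k|$ for $k\le\sigma$. Then $\zeta_{ab}^2\le4\min\{\varrho,\varrho^2\}$, and (11) applies. In both cases

$$\zeta_{ab}^2\le C\mu\sum_kI_k\,P_k^{ab}/P_k^{00}.$$

Since $I_k$ depends only on $\pi_{\le k}$, taking $\mathbb E^{00}$ proves (12).

*Step 2: cancellation.* We claim that when $P^{00}(\pi)>0$,

$$\Big|\sum_{a,b\in[N]}\langle g_i(a|b),g_j(b|a)\rangle\Big|\le C\sum_{a,b}\zeta_{ab}^2 .\tag{13}$$

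Let $\mathcal A=\{a:\beta(u^{a|0})\le A+2\}$ and $\mathcal B=\{b:\beta(v^{b|0})\le A+2\}$. Recall that $\omega(u)>0$ forces $\beta(u)<A+1$. A nonzero term outside $\mathcal A\times\mathcal B$ therefore has $\zeta_{ab}=1$, and such terms obey the bound.

For $b\in\mathcal B$ and any $a$, we have $|\omega(u^{a|b})-\omega(u^{a|0})|\le2\zeta_{ab}$. If in addition $a\notin\mathcal A$ and $g_i(a|b)\ne0$, then $\zeta_{ab}=1$. Each $g_i(\cdot|b)$ sums to zero over $[N]$, as does $g_i(\cdot|0)$, which vanishes outside $\mathcal A$. Thus for $b\in\mathcal B$,

$$\|g_i(a|b)-g_i(a|0)\|\le C\sum_{a'}\zeta_{a'b},\qquad\Big\|\sum_{a\in\mathcal A}g_i(a|b)\Big\|\le C\sum_a\zeta_{ab}^2,\qquad\sum_{a\in\mathcal A}g_i(a|0)=0 .$$

The symmetric statements hold for $g_j$. Now expand

$$\begin{aligned}\langle g_i(a|b),g_j(b|a)\rangle={}&\langle g_i(a|b)-g_i(a|0),\,g_j(b|a)-g_j(b|0)\rangle+\langle g_i(a|b),g_j(b|0)\rangle\\&+\langle g_i(a|0),g_j(b|a)\rangle-\langle g_i(a|0),g_j(b|0)\rangle\end{aligned}$$

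and sum over $\mathcal A\times\mathcal B$. The first term is quadratic in the $\zeta$'s. Sum the second over $a$ first, and the third over $b$ first. The fourth sums to zero. This proves (13).

*Step 3: change of measure.* Fix $X_i=a$ and $X_j=b$. For every $\pi$, we claim that

$$\Big|P^{ab}\langle U_i,U_j\rangle\Big(1+\sum_kR_k\Big)-P^{00}\langle g_i(a|b),g_j(b|a)\rangle\Big|\le C\mu P^{ab}\sum_kI_k+CP^{00}\zeta_{ab}^2 .\tag{14}$$

Both terms on the left vanish unless $P^{ab}>0$ and $U_i,U_j\ne0$. In that case (11) holds with $\sigma=K$, and by (10) the second term equals $P^{ab}\langle U_i,U_j\rangle\prod_k(1+R_k)$.

If $\varrho\le1$, then $|\prod_k(1+R_k)-1-\sum_kR_k|\le\varrho^2$, and (11) gives (14). If $\varrho>1$, the first term is at most $C\varrho P^{ab}$ in absolute value, which (11) again controls. For the second term, either $P^{00}=0$, or $\varrho\le e^{\|\delta\|_1}-1$ gives $\zeta_{ab}\ge\ln2$. This proves (14).

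Sum (14) over $\pi$, average over $a$ and $b$, and apply (13) and (12). The result is (9). ∎

### 5.5. Proof of Theorem 5.1

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$. Let $h(e)=e\,\chi(\|e\|^2/Q)$. Then $\|h(e)\|^2\le\min\{\|e\|^2,Q\}$. The Jacobian $\nabla h$ is bounded uniformly in $Q$ and is the identity when $\|e\|^2\le Q/2$. Write $\mathcal R=\mathbb E\min\{\|\mathcal E\|^2,Q\}$.

The vector $\mathcal E-\psi(z_i)/\nu$ is a function of $(\mathcal S,X_{-i},\Pi)$. By Lemma 5.2 and Taylor's formula,

$$\mathbb E\langle U_i,h(\mathcal E)\rangle=\mathbb E\langle U_i,h(\mathcal E)-h(\mathcal E-\psi(z_i)/\nu)\rangle=\nu^{-1}\mathbb E\langle U_i,\nabla h(\mathcal E)\psi(z_i)\rangle+O(\nu^{-2}).$$

We have $\nu\to\infty$ and $\Pr(\|\mathcal E\|^2>Q/2)\le2\mathcal R/Q$. Summing over $i$ gives

$$\nu\,\mathbb E\langle U,h(\mathcal E)\rangle\ge D-C_1n\mathcal R/Q-o(n),$$

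where $C_1$ depends only on $B$. On the other hand, Lemma 5.3 gives

$$\nu\,\mathbb E\langle U,h(\mathcal E)\rangle\le\sqrt{(D+o(n))\,n\mathcal R}\le\tfrac12(D+n\mathcal R)+o(n).$$

Combining these two inequalities with Lemma 5.2, we obtain

$$(1+2C_1/Q)\liminf_n\mathcal R\ge(1-\varepsilon)F_N(\theta)-\theta(\alpha+2e^{-A}).$$

The centers in $F_N$ and $F$ can be restricted to the ball of radius $B$. The uniform law of large numbers therefore gives $F_N(\theta)\to F(\theta)$. Let $N,A\to\infty$ and $\varepsilon\to0$, take the supremum over $\theta$, and finally let $Q\to\infty$. ∎

## 6. CONCLUSION

We have determined the optimal error of stochastic AUC optimization as a function of the number of bits recorded or communicated. In the regime (2), uniform sampling from a finite set gives no advantage by itself. Every gain over plain averaging costs $\log_2(1/\gamma)$ bits for each example removed from the noise, and trimming is the optimal way to spend those bits. Theorem 5.1 does not use the square loss. It applies to any estimator that equals an average of bounded terms up to an error $O_P(1/n)$.

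Three cases remain open. The first is the exact curve when $\gamma$ stays bounded away from zero, which includes batches that are a fixed fraction of the data and a rewritable memory of order $n^2/T$. The second is the short-run regime $T=O(n\log(1/\gamma))$. The third is extreme imbalance, where $p$ tends to zero with $n$.

## REFERENCES

1. Ying Y, Wen L, Lyu S. Stochastic online AUC maximization. In: *NIPS* (2016).
2. Natole M Jr, Ying Y, Lyu S. Stochastic AUC optimization algorithms with linear convergence. *Front Appl Math Stat.* (2019) 5:30.
3. Lei Y, Ying Y. Stochastic proximal AUC maximization. arXiv:1906.06053 (2019).
4. Zhang Y, Xiao L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. In: *ICML* (2015).
5. Yang T, Ying Y. AUC maximization in the era of big data and AI: a survey. arXiv:2203.15046 (2022).
6. Defazio A, Bach F, Lacoste-Julien S. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: *NIPS* (2014).
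7. Johnson R, Zhang T. Accelerating stochastic gradient descent using predictive variance reduction. In: *NIPS* (2013).
8. Arjevani Y. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686 (2017).
9. Arjevani Y, Daniely A, Jegelka S, Lin H. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273 (2020).
10. Raz R, Zhan W. The random-query model and the memory-bounded coupon collector. In: *ITCS* (2020).
11. Dinur I. Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084 (2023).
12. Sharan V, Sidford A, Valiant G. Memory-sample tradeoffs for linear regression with small error. In: *STOC* (2019).
13. Davies P, Gurunathan V, Moshrefi N, Ashkboos S, Alistarh D. New bounds for distributed mean estimation and variance reduction. arXiv:2002.09268 (2020).
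14. Hidiroglou MA. The construction of a self-representing stratum of large units in survey design. *Am Stat.* (1986) 40:27–31.
15. Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D. An information statistics approach to data stream and communication complexity. *J Comput Syst Sci.* (2004) 68:702–32.
16. Braverman M, Oshman R. On information complexity in the broadcast model. In: *PODC* (2015).
17. Montanari A. Estimating random variables from random sparse observations. *Eur Trans Telecommun.* (2008) 19:385–403.
18. Raghavendra P, Tan N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In: *SODA* (2012).
19. Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli.* (1995) 1:59–79.
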